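# Causal Markov Boundaries under Random Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal Markov boundary (CMB) is a maximally informative set of covariates for which the post-intervention distribution of an outcome is identifiable. To remain identifiable, it leaves out some colliders that predict the outcome. We ask how much of the resulting error is unavoidable when the probability tables of the model are drawn at random. The sharp guarantee does not depend on the graph. For flat Dirichlet tables, an explicit function of the observational distribution has at most one quarter of the expected squared error of any given CMB, in every graph and for all finite covariate and hidden state spaces. The constant 1/4 cannot be improved. We find the sharp constant for every distribution of treatment probabilities, and a sharp constant for conditional treatment effects. We also determine when it is safe to condition on all covariates. For priors that are symmetric in the two treatments, doing so is guaranteed to match or beat every CMB exactly when treatment probabilities are confined to $[\eta,1-\eta]$ with $\eta\ge0.3033\ldots$

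## 1 Introduction

Predicting a patient's outcome $Y$ under a treatment $X$ starts with a choice of covariates. Triantafillou, Jabbari and Cooper (2021) distinguish three Markov boundaries for this task. The interventional Markov boundary (IMB) gives the best prediction, but that prediction may not be identifiable. The observational Markov boundary (OMB) gives a prediction that is always available but may be biased. A causal Markov boundary (CMB) keeps as much information as identifiability allows. In the m-bias graph

$$X\leftarrow U\rightarrow M\leftarrow Z\rightarrow Y,\qquad X\rightarrow Y,\tag{1}$$

with $U$ and $Z$ hidden, the OMB and the IMB contain the collider $M$, and the CMB does not.

In their simulations on random networks, the OMB predicts well. They attribute this in part to collider bias being small. But a collider that causes little bias may also carry little information, so what matters is how the two compare. This suggests a question: *in a randomly drawn model, how much of the error of a CMB can be removed using observational data alone?* We answer it with finite inequalities that hold in every graph (Table 1).

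| Predictor | Observational? | Expected squared error, relative to a CMB |
|---|---|---|
| IMB | Not in general | 0 |
| CMB | Yes | 1 |
| OMB | Yes | At most 1 under strong overlap, unbounded in general |
| Blend of OMB and CMB | Yes | Below 1, and at most 1/4 for flat Dirichlet tables |

*Table 1: The predictors compared in this paper, under the priors of Section 3.*

The paper makes three contributions:

- We find the exact overlap threshold at which the OMB is guaranteed to do as well as every CMB on average (Sec. 3).
- We give a blend of the two that improves on the CMB for arbitrary treatment and outcome mechanisms. In every graph where the IMB prediction is not identifiable, no observational method has a better guarantee (Sec. 4).
- We find the corresponding sharp factor for treatment effects, where the improvement can vanish (Sec. 4.2).

## 2 Preliminaries

We use semi-Markovian causal models with finite state spaces. The observed variables are a binary treatment $X$, a binary outcome $Y$ with $X\to Y$, and covariates $\mathbf V$, none of which descends from $X$. Hidden variables are independent roots and may have any number of children. Two observed variables are *siblings* ($\leftrightarrow$) if they share a hidden parent. A *district* is a connected component under $\leftrightarrow$. We write $\mathcal G$ for the mixed graph and $\mathcal G_{\overline X}$ for $\mathcal G$ without the edges into $X$. Each variable has a *table*, with one *row* for each configuration of its parents.

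Fix a treatment value $x$, assume $P(\mathbf v,x)>0$ for all $\mathbf v$, and put

$$m(\mathbf v)=P(Y{=}1\mid do(x),\mathbf v),\qquad \mu(\mathbf v)=P(Y{=}1\mid x,\mathbf v),\qquad e(\mathbf v)=P(x\mid \mathbf v).$$

The target $m$ is the prediction made with the IMB, and $\mu$ is the prediction made with the OMB.

A set $\mathbf A\subseteq\mathbf V$ is *closed* if it contains every covariate that is a parent of a member of $\mathbf A\cup\{Y\}$.

**Definition 2.1.** A *CMB predictor* is a function $c(\mathbf v)=P(Y{=}1\mid do(x),\mathbf v_{\mathbf A})$, where $\mathbf A$ is a fixed closed set for which this quantity is identifiable in $\mathcal G$.

This covers every CMB. If $P(Y\mid do(X),\mathbf W)$ is identifiable, the same holds for the closure of $\mathbf W$ (Lemma A.1). Condition (2) in Definition 3.2 of Triantafillou et al. says that identifiable supersets of a CMB give the same prediction as the CMB.

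We do not use their Theorem 3.3, which states that CMBs are backdoor sets. It fails in the napkin graph (Pearl and Mackenzie, 2018), where $\{X\}$ is a CMB and no backdoor set exists. Our results include such CMBs.

We assume throughout that a CMB predictor exists. We call $\mathcal G$ a *collider graph* if, in addition, a bidirected path joins $X$ and $Y$. Such a path exists exactly when $m$ is not identifiable (Tian and Pearl, 2002). Without one, $\mu=m$.

## 3 Markov boundaries under random mechanisms

Some assumption is needed to improve on a CMB. In graph (1), let $U,Z$ be fair coins and set $X=U$, $M=U\oplus Z$ and $Y=Z$. Then $c=m=1/2$, while $\mu$ is 0 or 1. The two states of $U$ induce opposite associations between $M$ and $Y$. We exclude *systematic* cancellation of this kind by drawing the states independently.

### 3.1 Generic priors

Let $U_1,\dots,U_d$ be the hidden parents of $X$. Write $P(U_j=a)=G_{j,a}/\sum_bG_{j,b}$ with positive weights. The *profile* of state $a$ of $U_j$ consists of $G_{j,a}$ and all rows with $U_j=a$ in the tables of the children of $U_j$ other than $X$.

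**Definition 3.1.** A prior on the tables and weights is *generic* if:

1. the table of $X$ is independent of everything else;
2. for each $j$, the profiles of the states of $U_j$ are i.i.d., given the tables of all variables other than $U_j$ and its children.

The standard example draws all tables independently, with a symmetric Dirichlet law for each hidden variable and i.i.d. Dirichlet rows for each observed one. We call this prior *flat Dirichlet* when all its parameters equal 1.

The definition allows much more. Only the tables of the $U_j$ and of the siblings of $X$ are constrained. All others, including those of $X$ and $Y$, may be fixed adversarially.

An *observational predictor* $f$ is any measurable function of $\mathbf v$ and the distribution $P(\mathbf V,X,Y)$. It may also use the graph and the prior. Its risk is

$$R_{\mathbf v}(f)=\mathbb E\big[P(\mathbf v)\,(f(\mathbf v)-m(\mathbf v))^2\big],\qquad R(f)=\sum_{\mathbf v}R_{\mathbf v}(f),$$

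where $\mathbb E$ averages over the prior. Thus $R(f)$ is the expected excess Brier score under $do(x)$. Our upper bounds hold for each $\mathbf v$ separately.

For a configuration $u$ of $(U_1,\dots,U_d)$, let $\theta_u$ be the entry of the table of $X$ that gives the probability of $x$ at $(\mathbf v,u)$. Let $\vartheta$ be $\theta_u$ at an independent, uniformly random $u$. Its law may depend on $\mathbf v$.

### 3.2 Comparing the OMB with a CMB

The OMB predictor needs no knowledge of the graph, so it is useful to know when it is safe. All proofs are in the supplement.

**Theorem 3.2.** *Consider any graph, generic prior and CMB predictor $c$.*

*(a) If $\max_u\theta_u\le\Lambda\min_u\theta_u$ almost surely, then $R_{\mathbf v}(\mu)\le(\Lambda-1)^2R_{\mathbf v}(c)$.*

*(b) Suppose that the arrays $\theta$ and $1-\theta$ have the same law, that $|2\vartheta-1|\le\rho<1$, and that $\mathbb E(2\vartheta-1)^2=\beta$. Then*

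$$R_{\mathbf v}(\mu)\le\frac{4\beta(1+\rho^2)}{(1-\rho^2)^2}\,R_{\mathbf v}(c).\tag{2}$$

*(c) In every collider graph and for all $0<\beta\le\rho^2<1$, the factor in (2) is the supremum of $R(\mu)/R(c)$ over state spaces and priors as in (b). Over generic priors with i.i.d. uniform $\theta_u$, the supremum is infinite.*

By (a), the OMB does at least as well as every CMB when hidden causes change the probability of treatment by a factor of at most two.

In (b), the worst case is $\beta=\rho^2$. The factor is then at most 1 exactly when $3\rho^4+6\rho^2\le1$. For treatment probabilities in $[\eta,1-\eta]$, this is the threshold

$$\eta\ \ge\ \tfrac12\Big(1-\sqrt{2/\sqrt3-1}\Big)=0.3033\ldots$$

A smaller $\beta$ permits a wider range. For probabilities uniform on $[1/4,3/4]$, the factor is $20/27$.

## 4 Combining the observational and causal Markov boundaries

The OMB can fail when $\mu(\mathbf v)$ reflects a small, unrepresentative share of the patients with covariates $\mathbf v$. We therefore move from the CMB toward the OMB in proportion to that share:

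$$f_t(\mathbf v)=c(\mathbf v)+t\,e(\mathbf v)\,\big(\mu(\mathbf v)-c(\mathbf v)\big).\tag{3}$$

This is an observational predictor. Clipping it to $[0,1]$ can only lower its risk. The following is our main result.

**Theorem 4.1.** *For every graph, generic prior, CMB predictor $c$ and real $t$,*

$$R_{\mathbf v}(f_t)\le\mathbb E(1-t\vartheta)^2\;R_{\mathbf v}(c).$$

*At $t=\mathbb E\vartheta/\mathbb E\vartheta^2$, the factor is*

$$\kappa(\vartheta)=1-\frac{(\mathbb E\vartheta)^2}{\mathbb E\vartheta^2}.$$

Two cases are of particular interest.

- **No knowledge of the prior.** The choice $t=1$ gives $f_1=e\mu+(1-e)c$. Its factor is below 1 for every treatment mechanism. So one rule has smaller risk than $c$ under every generic prior with $R(c)>0$.
- **Flat Dirichlet tables.** Here $\vartheta$ is uniform, and $t=3/2$ gives $R(f_{3/2})\le R(c)/4$.

The proof does not need $X$ to be binary. With $r$ treatments and flat Dirichlet tables, the factor is $(r-1)/(2r)$.

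### 4.1 Optimality

One might hope to do better by using the rest of the observational distribution, such as the other treatment arm or the constraints implied by the graph. The guarantee cannot be improved in this way.

**Theorem 4.2.** *Let $\mathcal G$ be any collider graph, $\vartheta$ any random variable in $(0,1)$, and $\varepsilon>0$. There are state spaces and a generic prior on $\mathcal G$, with the $\theta_u$ i.i.d. copies of $\vartheta$, such that $R(c)>0$ and*

$$R(f)\ge(\kappa(\vartheta)-\varepsilon)\,R(c)$$

*for every observational predictor $f$ and every CMB predictor $c$.*

The prior in Theorem 4.2 is specially constructed. The constant 1/4 is also sharp for the flat Dirichlet prior itself.

**Theorem 4.3.** *In graph (1), let $M$ be binary, let $U$ and $Z$ have $K$ states each, and use the flat Dirichlet prior. Then $\inf_fR(f)/R(c)\to1/4$ as $K\to\infty$, where $f$ ranges over observational predictors.*

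In this model, therefore, $f_{3/2}$ is asymptotically as good as full Bayesian inference over the hidden variables.

### 4.2 Treatment effects

We now use superscripts for the two treatments and put

$$R^{\pm}_{\mathbf v}(f)=\mathbb E\Big[P(\mathbf v)\big((f^1-m^1)\pm(f^0-m^0)\big)^2\Big].$$

Then $R^-$ is the risk for the conditional treatment effect $m^1-m^0$, and $R^+$ is the risk for the overall prognosis $m^1+m^0$.

**Theorem 4.4.** *Consider a generic prior with $\mathbb E\vartheta=1/2$, $\mathbb E(2\vartheta-1)^2=\beta$ and $R^+_{\mathbf v}(c)\le\lambda R^-_{\mathbf v}(c)$. Using $t=2/(1+\beta\lambda)$ for both treatments gives*

$$R^-_{\mathbf v}(f_t)\le\frac{\beta\lambda}{1+\beta\lambda}\,R^-_{\mathbf v}(c).$$

*In every collider graph, for $0<\beta<1$ and $\lambda>0$, no observational method guarantees a smaller factor. If the rows of the table of $Y$ are i.i.d. and independent of the other tables, one may take $\lambda=1$.*

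Flat Dirichlet tables again give 1/4. But if the omitted covariates mainly predict prognosis and hardly modify the effect, then $\lambda$ is large and the factor approaches 1. Simulations with i.i.d. rows cannot reveal this regime in average squared error.

## 5 Related work

**Markov boundaries:** Triantafillou et al. (2021) optimize over identifiable conditional distributions. We compare these with all functions of the observational distribution.

**Size of collider bias:** Greenland (2003) and Liu et al. (2012) argue, by calculation and simulation, that m-bias is usually small. Ding and Miratrix (2015) give exact formulas in linear and probit models, and Nguyen et al. (2019) do so for binary variables. Rohde (2019) gives a Bayesian analysis of graph (1). These works study particular small graphs and the bias of effect estimates. We know of no earlier bound, valid in all graphs, that compares collider bias with the predictive information lost by avoiding it.

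**Random mechanisms:** The closest idea is due to Janzing and Schölkopf (2018) and Janzing (2019). They show that in linear models with random coefficients, confounding behaves like sampling noise, and Janzing uses this to justify shrinkage at the population level. Our view of hidden states as a sample follows theirs. Our inequalities need neither linearity nor a parametric prior.

**Imputation:** The predictor $f_1$ fills in the unobserved term of the bounds of Manski (1990) with $c$. The form (3) resembles augmented inverse probability weighting (Robins et al., 1994). Our contribution is its guarantee and optimality when $\mathbf V$ is not a valid adjustment set.

**Proof tools:** Lemma A.2 uses the Laplace representation of a normalizing sum, which is standard for normalized random measures (James et al., 2009). It also compares a heterogeneous sum with homogeneous ones, in the spirit of Hoeffding (1956).

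## 6 Example

Triantafillou et al. use a noisy-AND model on graph (1) to exhibit large m-bias. It has $P(U{=}1)=P(Z{=}1)=0.8$. Each of $X$, $M$ and $Y$ equals 1 with probability $\alpha$ if all its parents equal 1, and equals 0 otherwise. This fixed model does not satisfy Definition 3.1, but it can be solved exactly.

Take $x=1$. When $U=0$, the collider is constant and says nothing about $Y$. Identity (S1) below then gives

$$f_1-m=(1-\alpha)(c-m).$$

So the blend is exact at $\alpha=1$, where the OMB is most biased (Table 2).

| $\alpha$ | Truth $m$ | OMB $\mu$ | CMB $c$ | Blend $f_1$ |
|---|---|---|---|---|
| 0.50 | 0.353 | 0.333 | 0.400 | 0.376 |
| 0.75 | 0.462 | 0.375 | 0.600 | 0.496 |
| 1.00 | 0.444 | 0.000 | 0.800 | 0.444 |

*Table 2: Predictions of $P(Y{=}1\mid do(X{=}1),M{=}0)$, computed from the model.*

## 7 Discussion

Under random mechanisms, much of the information that a CMB discards can be recovered without an experiment. This suggests a change to the FindIMB method of Triantafillou et al. When the IMB is not a CMB, the prior for the trial parameters could be centered at the blend.

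Our results concern population distributions and squared error, and three cases remain open.

First, the CMB is fixed before the tables are drawn. The proof of Theorem 4.1 also allows any selection rule that ignores the tables of the $U_j$ and their children. Choosing the CMB with the best Brier score is such a rule when the siblings of $X$ have no children other than $X$. We have not covered this choice in general.

Second, we have not treated hidden variables that have parents, as in the simulations of Triantafillou et al.

Third, we do not know whether the unblended OMB beats every CMB when *all* tables are flat Dirichlet.

# Supplementary Materials

## A Proofs of the upper bounds

We use the hedge criterion (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). For a single treatment, $P(\mathbf S\mid do(X))$ is not identifiable if and only if there are bidirected-connected sets $F'\subset F$ such that:

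- $X\in F\setminus F'$;
- every node of $F'$ is an ancestor of $\mathbf S$ in $\mathcal G_{\overline X}$;
- every node of $F$ has a directed path inside $F$ to $F'$.

**Lemma A.1.** *If $P(Y\mid do(X),\mathbf W)$ is identifiable, then so is $P(Y\mid do(X),\mathbf A)$, where $\mathbf A$ is the smallest closed set containing $\mathbf W$. The district $D$ of $Y$ in the subgraph on $\mathbf A\cup\{Y\}$ contains no sibling of $X$. The corresponding predictor $c$ does not depend on the tables of the $U_j$ or of their children.*

*Proof.* Since $P(\mathbf W\mid do(X))=P(\mathbf W)$, the conditional distribution is identifiable exactly when $P(Y,\mathbf W\mid do(X))$ is. The sets $\mathbf W\cup\{Y\}$ and $\mathbf A\cup\{Y\}$ have the same ancestors in $\mathcal G_{\overline X}$, which proves the first claim.

If $D$ contained a sibling of $X$, then $F'=D$ and $F=D\cup\{X\}$ would form a hedge, because $X\to Y$.

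Finally, $\mathbf A$ is closed, so $P(\mathbf v_{\mathbf A},y\mid do(x))$ factorizes over the districts of the subgraph. Only the factor for $D$ involves $y$, and the others cancel in $c$. That factor uses only the tables of $D$ and of its hidden parents. None of these variables is a $U_j$ or a child of one. ∎

Fix $\mathbf v$ and define

$$T_u=P(u,\mathbf v),\qquad N_u=P(u,\mathbf v,Y{=}1\mid do(x))-c(\mathbf v)\,T_u.$$

Let $T=\sum_uT_u=P(\mathbf v)$ and $N=\sum_uN_u$. These quantities do not involve the table of $X$, and $|N_u|\le T_u$. The factorization of the model gives

$$T(m-c)=N,\qquad Te=\sum_u\theta_uT_u,\qquad Te\,(\mu-c)=\sum_u\theta_uN_u.\tag{S1}$$

For an array $\psi=(\psi_u)$, let $\overline{\psi^2}$ be the unweighted average of $\psi_u^2$, and put

$$Q(\psi)=\mathbb E\Big[\frac{(\sum_u\psi_uN_u)^2}{T}\Big].$$

Then $Q(\mathbf 1)=R_{\mathbf v}(c)$. The key lemma says that the constant array is a top eigenvector of this quadratic form, despite the random denominator.

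**Lemma A.2.** *Under a generic prior:*

*(i) the joint law of $(T_u,N^0_u,N^1_u)_u$ is invariant under permuting the states of any $U_j$;*

*(ii) if $\psi$ is a function of the table of $X$, then $Q(\psi)\le\mathbb E[\overline{\psi^2}]\,Q(\mathbf 1)$.*

*Part (ii) also holds with $N_u$ replaced by $N_u^1+N_u^0$.*

*Proof.* Fix $j$ and condition on the tables of all variables other than $U_j$ and its children. By Lemma A.1, this fixes $c$. The profiles $\omega_1,\dots,\omega_K$ of the states of $U_j$ are now i.i.d.

Write $u=(a,u')$, where $a$ is the state of $U_j$, and let $S=\sum_aG(\omega_a)$. There are functions $\tau_{u'}$ and $n_{u'}$, the same for every $a$, with

$$T_{(a,u')}=\frac{\tau_{u'}(\omega_a)}{S},\qquad N_{(a,u')}=\frac{n_{u'}(\omega_a)}{S},\qquad |n_{u'}|\le\tau_{u'}\le G.$$

This holds for both treatments and proves (i).

For (ii), independence lets us assume that $\psi$ is deterministic. Put $\tau=\sum_{u'}\tau_{u'}$ and $g_a=\sum_{u'}\psi_{(a,u')}n_{u'}$. Then

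$$\frac{(\sum_u\psi_uN_u)^2}{T}=\frac{(\sum_ag_a(\omega_a))^2}{S\sum_a\tau(\omega_a)}=\int_0^\infty\!\!\int_0^\infty\Big(\sum_ag_a(\omega_a)\Big)^2\prod_a\exp\{-rG(\omega_a)-s\tau(\omega_a)\}\,dr\,ds.\tag{S2}$$

Fix $r,s>0$ and reweight the law of each profile by $\exp\{-rG-s\tau\}$. After normalization, the profiles are still i.i.d. Write $\widetilde{\mathbb E}$ for the new expectation. Let $\nu_a$ and $\sigma_a^2$ be the new mean and variance of $g_a$, which are finite because $G^2\exp(-rG)$ is bounded. By independence and Cauchy–Schwarz,

$$\widetilde{\mathbb E}\Big(\sum_ag_a(\omega_a)\Big)^2=\sum_a\sigma_a^2+\Big(\sum_a\nu_a\Big)^2\le\sum_b(\sigma_b^2+K\nu_b^2)=\frac1K\sum_b\widetilde{\mathbb E}\Big(\sum_ag_b(\omega_a)\Big)^2.$$

Multiply by the normalizing constant, integrate over $r,s$ using (S2) and Tonelli's theorem, and remove the conditioning. This gives

$$Q(\psi)\le\frac1K\sum_bQ(\psi^{j\to b}),\qquad\text{where }\psi^{j\to b}_{(a,u')}=\psi_{(b,u')}.$$

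Apply this for $j=1,\dots,d$ in turn. The result bounds $Q(\psi)$ by the average over $u$ of $Q(\psi_u\mathbf 1)=\psi_u^2Q(\mathbf 1)$. The same argument applies with $n^1_{u'}+n^0_{u'}$ in place of $n_{u'}$. ∎

**Proof of Theorem 3.2(a).** Let $\ell=\min_u\theta_u$, $\theta_*=(1+\Lambda)\ell/2$ and $\psi_u=(\theta_u-\theta_*)/\ell$. By (S1),

$$T(\mu-m)=\frac{\ell}{e}\sum_u\psi_uN_u+\frac{\theta_*-e}{e}\,N.$$

Since $\ell\le e\le\Lambda\ell$, both $|\psi_u|$ and $|\theta_*-e|/e$ are at most $(\Lambda-1)/2$. Minkowski's inequality and Lemma A.2 give

$$R_{\mathbf v}(\mu)^{1/2}\le Q(\psi)^{1/2}+\tfrac{\Lambda-1}2\,Q(\mathbf 1)^{1/2}\le(\Lambda-1)\,R_{\mathbf v}(c)^{1/2}.\qquad∎$$

**Proof of Theorem 3.2(b).** Let $\xi_u=2\theta_u-1$ and $\zeta=2e-1=\sum_u\xi_uT_u/T$, so that $|\zeta|\le\rho$. By (S1),

$$T(\mu-m)=\frac{\sum_u\xi_uN_u-\zeta N}{1+\zeta}.$$

Replacing $\xi$ by $-\xi$ preserves the prior and the square of the numerator. Averaging over the two signs gives

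$$R_{\mathbf v}(\mu)=\mathbb E\Big[\frac{1+\zeta^2}{(1-\zeta^2)^2}\cdot\frac{(\sum_u\xi_uN_u-\zeta N)^2}{T}\Big]\le\frac{2(1+\rho^2)}{(1-\rho^2)^2}\Big(Q(\xi)+\mathbb E\frac{\zeta^2N^2}{T}\Big).$$

Lemma A.2(ii) gives $Q(\xi)\le\beta R_{\mathbf v}(c)$.

For the second term, Jensen's inequality gives $\zeta^2\le\sum_u\xi_u^2T_u/T$. By Lemma A.2(i), the numbers $\mathbb E[T_uN^2/T^2]$ are all equal, and they sum to $R_{\mathbf v}(c)$. Since $\xi$ is independent of $(T_u,N_u)_u$, the second term is also at most $\beta R_{\mathbf v}(c)$. ∎

**Proof of Theorem 4.1.** By (S1), $T(m-f_t)=\sum_u(1-t\theta_u)N_u$. Hence $R_{\mathbf v}(f_t)=Q(1-t\theta)$, and Lemma A.2(ii) gives the bound. Minimizing the quadratic in $t$ gives $\kappa(\vartheta)$. ∎

**Proof of Theorem 4.4, except sharpness.** Let $\xi_u=2\theta^1_u-1$ and $k=t/2$. By (S1), $T$ times the error in the treatment effect is

$$(k-1)(N^1-N^0)+k\sum_u\xi_u(N_u^1+N_u^0).$$

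Square this, divide by $T$ and take expectations. By Lemma A.2(i), $\mathbb E[(N^1-N^0)(N^1_u+N^0_u)/T]$ does not depend on $u$. Since $\sum_u\mathbb E\xi_u=0$, the cross term vanishes. Lemma A.2(ii) then gives

$$R^-_{\mathbf v}(f_t)\le(1-k)^2R^-_{\mathbf v}(c)+k^2\beta R^+_{\mathbf v}(c).$$

Taking $k=1/(1+\beta\lambda)$ proves the bound.

For the last claim, let $z$ range over the configurations of the hidden parents of $Y$. Let $y_z^x$ be the table entry for $Y=1$ at $(x,\mathbf v,z)$. Since $\mathbf A$ contains the covariate parents of $Y$,

$$m^x-c^x=\sum_z\big(P(z\mid\mathbf v)-P(z\mid\mathbf v_{\mathbf A})\big)\,y^x_z.$$

The coefficients sum to zero. Given the other tables, the errors for $x=0$ and $x=1$ are therefore independent with mean zero. Hence $R^+_{\mathbf v}(c)=R^-_{\mathbf v}(c)$. ∎

## B Proofs of the lower bounds

We first embed graph (1) in an arbitrary collider graph. In this section, $E$ denotes expectation within a fixed model.

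**Lemma B.1.** *Let $\mathcal G$ be a collider graph. Let $U$ be uniform on $K$ states, and let $Z=(Z^0,Z^1)$ be independent of $U$ and uniform on $\{\pm1\}^2$. Choose any tables for $X$ given $U$ and for a variable $M$ given $(U,Z)$. There is a model on $\mathcal G$, with $M$ as a covariate, in which every CMB predictor equals $1/2$ and*

$$P(\mathbf v,x)=w(\mathbf v)P(M{=}s,x),\qquad 2m^x-1=\Pi(\mathbf v)E[Z^x\mid s],\qquad 2\mu^x-1=\Pi(\mathbf v)E[Z^x\mid s,x].$$

*Here $s$ is the value of $M$ in $\mathbf v$, and the functions $w>0$ and $\Pi\ne0$ do not depend on the chosen tables.*

*Proof.* Take a shortest path $X\leftrightarrow M_1\leftrightarrow\dots\leftrightarrow M_k\leftrightarrow Y$. Lemma A.1 gives $k\ge1$. The hidden variables $U,Z_1,\dots,Z_k$ on its edges are distinct, since the path is shortest.

Set $M_1=M$ and $Z_1=Z$, and make every $Z_i$ uniform on $\{\pm1\}^2$. For $i\ge2$, let $M_i$ indicate whether $Z_{i-1}=Z_i$. Under treatment $x$, let $Y$ indicate whether $Z_k^x=1$. Give all other variables a single state.

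The coordinatewise products $\Delta_i=Z_{i-1}Z_i$ are i.i.d. uniform and independent of $(U,Z,M,X)$, and $Z_k=Z\prod_{i\ge2}\Delta_i$. For either $x$, the mean $E[\Delta_i^x\mid M_i]$ is 1 if $M_i=1$ and $-1/3$ otherwise. Let $\Pi$ be the product of these means, and let $w$ be the probability of the values of $M_2,\dots,M_k$. The three formulas follow.

By Lemma A.1, the closed set of a CMB predictor omits some $M_i$. The corresponding factor of $E[Z_k^x\mid\mathbf v_{\mathbf A}]$ is then an unconditional mean, which is zero. So $c=1/2$. ∎

A prior on these models is generic if the slices $P(M\mid U{=}a,Z)$ are i.i.d. over $a$ and independent of the table of $X$.

**Proof of Theorem 3.2(c).** Apply Lemma B.1 with $K=2$ and $M\in\{-1,0,1\}$. Independently, each state of $U$ is *special* with probability $\varepsilon^2$ and *ordinary* otherwise. For $s=\pm1$, set

$$P(M{=}s\mid a,z)=\begin{cases}1/4&a\text{ ordinary},\\ \varepsilon(1+sz^x/2)&a\text{ special}.\end{cases}$$

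Both predictors are exact if $M=0$ or if neither state is special. The event that both states are special contributes $O(\varepsilon^5)$ to either risk, because then $P(M\ne0)=2\varepsilon$.

If $a$ is ordinary and $b$ is special, then for $s=\pm1$,

$$P(M{=}s)=\frac18+\frac\varepsilon2,\qquad E[Z^x\mid s]=\frac{s\varepsilon/2}{1/4+\varepsilon},\qquad E[Z^x\mid s,x]=\frac{s\varepsilon\theta_b/2}{\theta_a/4+\varepsilon\theta_b}.$$

This case contributes order $\varepsilon^4$ to $R(c)$. In it, $(\mu-m)/(m-c)\to\theta_b/\theta_a-1$ as $\varepsilon\to0$. By Fatou's lemma,

$$\liminf_{\varepsilon\to0}\frac{R(\mu)}{R(c)}\ge\frac12\,\mathbb E\Big[\Big(\frac{\theta_1}{\theta_2}-1\Big)^2+\Big(\frac{\theta_2}{\theta_1}-1\Big)^2\Big].$$

For independent uniform entries, the right side is infinite.

For the first claim, let $\theta$ be $(\frac{1+\rho}2,\frac{1-\rho}2)$ or its reverse with probability $\beta/(2\rho^2)$ each, and $(\frac12,\frac12)$ otherwise. The right side is then $2\beta[(1-\rho)^{-2}+(1+\rho)^{-2}]$, which equals the factor in (2). ∎

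An observational predictor sees exact real numbers, so weak convergence is not enough for the remaining bounds. We use convergence in total variation.

**Lemma B.2.** *Suppose $(O_n,L_n)$ converges in total variation to a Gaussian vector $(O,L)$, with $L$ scalar. Then for any measurable functions $h_n$,*

$$\liminf_n\mathbb E(h_n(O_n)-L_n)^2\ge\operatorname{Var}(L\mid O).$$

*Proof.* The residual $r=L-\mathbb E[L\mid O]$ is a centered Gaussian independent of $O$. For any constant $a$, the variable $|r-a|$ is stochastically at least as large as $|r|$. So for every $C>0$,

$$\mathbb E\min\{(h_n(O)-L)^2,C\}\ge\mathbb E\min\{r^2,C\}.$$

Replacing $(O,L)$ by $(O_n,L_n)$ changes the left side by at most $C$ times the total variation distance. Let $n\to\infty$ and then $C\to\infty$. ∎

**Proof of Theorem 4.2.** Apply Lemma B.1 with $M\in\{\pm1\}$ and

$$P(M{=}s\mid a,z)=\tfrac12\big(1+s(\gamma_a^0z^0+\gamma^1_az^1)\big),\qquad|\gamma^x_a|\le\tfrac14.\tag{S3}$$

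Then $M$ is a fair sign independent of $X$, and

$$E[Z^x\mid s]=\frac sK\sum_a\gamma_a^x,\qquad E[Z^x\mid s,x]=s\,\frac{\sum_a\theta^x_a\gamma_a^x}{\sum_a\theta^x_a}.$$

So the observational distribution is determined by $\theta$ and the two sums $O^x=\sum_a\theta_a^x\gamma_a^x$.

Let $g_a$ be i.i.d. standard normal, and let $[g]_n$ denote $g$ clipped to $[-n,n]$. Set $\gamma_a^x=[g_a]_n/(4n)$ for the target treatment, and zero for the other. Put $L_n=\sum_a[g_a]_n$. For any observational $f$ and any $\mathbf v$,

$$\frac{R_{\mathbf v}(f)}{R_{\mathbf v}(c)}=\frac{\mathbb E(h-L_n)^2}{\mathbb EL_n^2}$$

for some function $h$ of $\theta$ and $\sum_a\theta_a[g_a]_n$. Also $0<\mathbb EL_n^2\le K$.

The probability of any clipping tends to zero, so Lemma B.2 applies conditionally on $\theta$. By Fatou's lemma, the infimum of the ratio over $f$ has limit inferior at least

$$\frac1K\,\mathbb E\operatorname{Var}\Big(\sum_ag_a\,\Big|\,\theta,\sum_a\theta_ag_a\Big)=\mathbb E\Big[1-\frac{(\sum_a\theta_a)^2}{K\sum_a\theta_a^2}\Big].$$

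This tends to $\kappa(\vartheta)$ as $K\to\infty$, by the law of large numbers and bounded convergence. Choose $K$ large, and then $n$ large. ∎

**Proof of Theorem 4.3.** Theorem 4.1 gives the upper bound. For the lower bound, take $x=1$.

*Reduction to five linear forms.* Let $p,q$ be the laws of $U,Z$. Write

$$\theta_a^x=P(x\mid a),\qquad y_z^x=P(Y{=}1\mid x,z),\qquad \tilde y^x=y^x-c^x,$$

where $c^x=\sum_zq_zy_z^x$. Let $\mathcal F$ be generated by $p,q,\theta,y$. The variables $\phi_{az}=P(M{=}1\mid a,z)-\frac12$ are i.i.d. uniform on $[-\frac12,\frac12]$ and independent of $\mathcal F$. Define

$$\Phi(r,s)=K\sum_{a,z}p_aq_z\,r_as_z\,\phi_{az},\qquad L=\Phi(\mathbf 1,\tilde y^1).$$

The observational distribution is determined by $\mathcal F$ and the vector

$$O=\big(\Phi(\theta^x,\mathbf 1),\ \Phi(\theta^x,\tilde y^x)\big)_{x=0,1}.$$

With $\pi=P(M{=}1)$, we have $m(1)=c+L/(K\pi)$ and $m(0)=c-L/(K(1-\pi))$. So for any observational $f$ there are functions $h_0,h_1$ of $(\mathcal F,O)$ with

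$$K^2R(f)=\mathbb E\Big[\frac{(h_1-L)^2}{\pi}+\frac{(h_0-L)^2}{1-\pi}\Big]\ge4\,\mathbb E\Big(\frac{h_0+h_1}2-L\Big)^2,\tag{S4}$$

by Cauchy–Schwarz. For $f=c$, we have $h_0=h_1=0$.

*The risk of any predictor.* Generate $p,q$ for all $K$ by normalizing initial segments of two i.i.d. exponential sequences. Take $\theta,y$ to be initial segments of i.i.d. sequences too. Almost surely, $K\max_{a,z}p_aq_z\to0$. By the strong law of large numbers, the covariances of the five forms given $\mathcal F$ satisfy

$$\operatorname{Cov}(\Phi(r,s),\Phi(r',s')\mid\mathcal F)\to\tfrac13\,\mathbb E[r_1r_1']\,\mathbb E[s_1s_1'],$$

where $\tilde y^x$ is replaced by $y^x-\frac12$ on the right.

The limit is nonsingular. In it, $L$ has variance $1/36$ and squared correlation $3/4$ with $\Phi(\theta^1,\tilde y^1)$. These two forms are uncorrelated with the other three. By Lindeberg's theorem, the law of $(O,L)$ given $\mathcal F$ converges weakly to a Gaussian with $\operatorname{Var}(L\mid O)=1/144$.

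For large $K$, this conditional law is a full-rank linear image of the uniform law on a cube, so it has a log-concave density. If log-concave densities converge weakly to a law with a density, they converge in total variation (Cule and Samworth, 2010, Proposition 2). Lemma B.2, Fatou's lemma and (S4) now give

$$\liminf_K\,K^2\inf_fR(f)\ge1/36.$$

*The risk of the CMB.* Dirichlet moments give $\mathbb E\|p\|_2^2=2/(K+1)$ and $\mathbb E\|p\|_2^4=O(K^{-2})$, and likewise for $q$. Also $\mathbb E[(\tilde y_z^1)^2\mid q]\le(1+\|q\|_2^2)/12$. Hence

$$\mathbb EL^2\le\frac{K^2}{144}\,\mathbb E\|p\|_2^2\,\big(\mathbb E\|q\|_2^2+\mathbb E\|q\|_2^4\big)\to\frac1{36}.$$

Moreover,

$$\mathbb E(\pi-\tfrac12)^4\le3\,\mathbb E\big(\|p\|_2^2\|q\|_2^2/12\big)^2=O(K^{-4}).$$

The loss is at most 1, so for fixed $\varepsilon$ the event $|\pi-\frac12|>\varepsilon$ contributes $o(1)$ to $K^2R(c)=\mathbb E[L^2/(\pi(1-\pi))]$. Letting $\varepsilon\to0$ gives $\limsup_KK^2R(c)\le1/9$. The ratio of the two bounds is $1/4$. ∎

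**Proof of sharpness in Theorem 4.4.** Use (S3) with $K=2$ and $\theta^1=(\frac{1+\sqrt\beta}2,\frac{1-\sqrt\beta}2)$. For independent standard normals $g_a,g_a'$, set

$$\gamma_a^1-\gamma_a^0=\delta[g_a]_n,\qquad\gamma_a^1+\gamma_a^0=\delta\sqrt\lambda\,[g'_a]_n,$$

with $\delta=\delta_n>0$ small enough for (S3). Then $R^+_{\mathbf v}(c)=\lambda R^-_{\mathbf v}(c)$.

Apart from clipping and known factors, the target is $g_1+g_2$. The observed quantities $O^1-O^0$ and $O^1+O^0$ are

$$g_1+g_2+\sqrt{\beta\lambda}\,(g_1'-g_2')\qquad\text{and}\qquad\sqrt\lambda\,(g'_1+g'_2)+\sqrt\beta\,(g_1-g_2).$$

The second is independent of the pair formed by the first and the target. The conditional variance of the target is therefore a fraction $\beta\lambda/(1+\beta\lambda)$ of its variance. Lemma B.2, with $n\to\infty$, completes the proof. ∎
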